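# A Sliding Proof of the Concentration Property of Feature Line Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Chen showed that a segment joining two independent uniform points of a disk is less likely to pass through a small round area when that area lies farther from the center. This paper gives a simpler proof of their concentration property. Once the length and direction of the segment are fixed, the property reduces to the fact that the overlap of two intervals cannot grow as their centers move apart. No integral is evaluated, no approximation is made, and strict decrease is obtained for every radius of the round area up to that of the disk. The same argument proves strict decrease of the passing probability for isotropic Gaussian samples.

**Keywords**

Nearest feature line segment, concentration property, geometric probability, random segment

## 1 Introduction

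The Rectified Nearest Feature Line Segment classifier of Du and Chen [1], a refinement of the Nearest Feature Line method [2], represents a class by segments joining pairs of its samples. The main theoretical result behind it is the *concentration property* [1, Proposition 1]. For samples uniform in a disk, the probability that a random segment passes through a small round area decreases as the area moves away from the center.

The proof in [1] computes this probability to first order in the radius of the area and reads the monotonicity off the resulting formula. The closest other work we know, on the random waypoint model [3], [4], also proceeds by computing a density.

In this paper, two positions of the round area are compared without computing the probability at either. We fix the length and direction of the segment and let its midpoint vary. The midpoints that keep the segment in the disk form a lens, and those that make it meet the round area form a stadium. The two shapes have parallel axes of symmetry, so their overlap can be compared one line at a time.

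The contributions of this paper are:

- A self-contained proof of the concentration property, valid for every radius of the round area up to that of the disk. The whole proof is Section 3.
- A proof of the same monotonicity for isotropic Gaussian samples in any dimension. The Gaussian case was conjectured in [1].
- A derivation of the first-order formula of [1] from the same construction, although the proof no longer needs it.

## 2 Background

### 2.1 The Concentration Property

Let $D\subset\Re^2$ be the closed disk of radius $R$ centered at the origin $O$. Fix a unit vector $e$, and let $M(a,r)$ be the closed disk of radius $r>0$ centered at $ae$, where $a\ge0$. As in the calculation of [1], a random feature line segment $\widetilde{XY}$ of class $\omega$ has independent endpoints $X,Y$ drawn from the distribution of the class. We study

$$N_a^\omega=P\{\widetilde{XY}\cap M(a,r)\neq\emptyset\}.$$

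The distributions considered are rotationally symmetric, so the choice of $e$ is immaterial. Proposition 1 of [1] states that, for the uniform distribution on $D$ and arbitrarily small $r$, $N_a^\omega$ decreases on $0\le a\le R$.

### 2.2 Earlier Approaches

Du and Chen fix one endpoint and approximate the region available to the other by a trapezoid. They calculate its dimensions and integrate in polar coordinates to obtain

$$N_a^\omega=\frac{2r(R^2-a^2)}{(\pi R^2)^2}\int_0^{2\pi}\sqrt{R^2-a^2\sin^2\theta}\,d\theta+o(r). \tag{1}$$

Up to a constant, the coefficient of $r$ is the stationary density of the random waypoint model in a disk, studied by Hyytiä, Lassila and Virtamo [3] and by Le Boudec [4]. In [3] this density is expressed as an integral over directions of $\alpha\beta(\alpha+\beta)$, where $\alpha$ and $\beta$ are the lengths into which the point divides a chord.

This route needs both an explicit calculation and control of an error term. Moreover, Equ.(1) gives $N_a^\omega>N_b^\omega$ for $a<b\le R$ only when $r$ is below a threshold that may depend on $a$ and $b$.

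### 2.3 Related Ideas

The ingredients of our proof are classical. Intersecting a set with its translate to count pairs with a given difference, and dilating a set to express a hitting event, are standard in geometric probability [5]. The interval comparison is the simplest case of Wintner's theorem on convolutions of symmetric unimodal densities [6]. Its use one coordinate at a time is a special case of results of Jogdeo [7] and of Eaton and Perlman [8], and the resulting monotonicity along rays is also a case of Anderson's inequality [9].

None of these theorems is assumed below. What we add is the observation that fixing the difference of the endpoints reduces the concentration property to the interval comparison. We have not found this reduction in the literature.

## 3 The Sliding Proof

### 3.1 Using the Midpoint

Write the endpoints as $z-v$ and $z+v$. Define the *lens* and the *stadium*

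$$L_v=(D+v)\cap(D-v),\qquad S_v=\{\text{points within distance } r \text{ of the segment } [-v,v]\}.$$

Both endpoints lie in $D$ exactly when $z\in L_v$, and the segment meets $M(a,r)$ exactly when $z\in S_v+ae$. The change of variables is linear with Jacobian $4$, so for uniform samples

$$N_a^\omega=\frac{4}{(\pi R^2)^2}\int F_v(ae)\,dv,\qquad F_v(m)=\operatorname{area}\big(L_v\cap(S_v+m)\big). \tag{2}$$

### 3.2 Sliding the Stadium

**Proposition 1.** *Let $X,Y$ be independent and uniform in $D$. For every fixed $r$ with $0<r\le R$, the probability $N_a^\omega$ is strictly decreasing on $0\le a\le R$.*

*Proof.* Fix $v$ and take coordinate axes parallel and perpendicular to it (to $e$, if $v=0$). The lens and the stadium are convex and symmetric in both axes. Hence a line parallel to the first axis either misses one of $L_v$ and $S_v+m$, or cuts them in intervals

$$[-p,p]\quad\text{and}\quad[m_1-q,\;m_1+q],$$

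where $p$ and $q$ do not depend on $m_1$. The overlap of these intervals cannot grow as $|m_1|$ grows. Integrating over the lines, $F_v(m)$ is nonincreasing in $|m_1|$, and likewise in $|m_2|$. Thus $F_v(ae)$ is nonincreasing in $a$ for every $v$, and by Equ.(2) so is $N_a^\omega$.

For strictness, let $a<b$. The area $F_v(m)$ is continuous in $v$, by bounded convergence, so it suffices to find one $v$ with $F_v(ae)>F_v(be)$. Put $p=\min(R,a+r)$ and take $v\perp e$ with $\|v\|^2=R^2-p^2$. The axis along $e$ cuts $L_v$ in $[-p,p]$ and $S_v+ae$ in $[a-r,a+r]$. Since

$$-p\le a-r<p\le a+r,$$

their overlap is $[a-r,p]$, and it becomes strictly shorter when $a$ is replaced by $b$. This axis meets the interior of each convex set, so chord lengths vary continuously near it, and the overlap also becomes strictly shorter on nearby parallel lines. It grows on no parallel line. Therefore $F_v(ae)>F_v(be)$. □

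Proposition 1 contains Proposition 1 of [1], with "arbitrarily small $r$" replaced by any $r\le R$.

## 4 Further Uses of the Construction

The two results of this section are not needed for Proposition 1.

### 4.1 Gaussian Samples

Du and Chen regard a Gaussian density as a superposition of concentric uniform disks, and conjecture that it has the concentration property too. The sliding argument applies directly. Here $M(a,r)$ is a ball in $\Re^n$, and $S_v$ is defined as before.

**Proposition 2.** *Let $X,Y$ be independent Gaussian points in $\Re^n$ with mean $O$ and covariance $\sigma^2I$, $\sigma>0$. For every fixed $r>0$, the probability $N_a^\omega$ is strictly decreasing on $a\ge0$.*

*Proof.* The vectors $Z=(X+Y)/2$ and $V=(Y-X)/2$ are jointly Gaussian and uncorrelated, hence independent. Thus

$$N_a^\omega=E\,[G_V(ae)],\qquad G_v(m)=P\{Z\in S_v+m\}. \tag{3}$$

Fix $v$ and take orthonormal coordinates with one axis containing $v$. The coordinates of $Z$ are independent, with common density $g(t)$ proportional to $\exp(-t^2/\sigma^2)$. The set $S_v$ is convex and symmetric in every coordinate hyperplane. A line parallel to the $i$-th axis that meets $S_v+m$ therefore cuts it in an interval $[m_i-q,m_i+q]$, with $q$ independent of $m_i$.

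The integral of $g$ over this interval is even in $m_i$, and its derivative is

$$g(m_i+q)-g(m_i-q)<0\qquad(m_i>0,\ q>0).$$

Since $q>0$ on a set of lines of positive measure, $G_v(m)$ is strictly decreasing in each $|m_i|$. Some coordinate of $e$ is nonzero, so $G_v(ae)$ is strictly decreasing in $a$. Equ.(3) completes the proof. □

### 4.2 Recovering the First-Order Formula

**Proposition 3** (Du and Chen [1]). *Let $X,Y$ be independent and uniform in $D$, and fix $0\le a\le R$. Then Equ.(1) holds as $r\to0$.*

*Proof.* Put $m=ae$ and let $0<\|v\|\le R$. The ratio $F_v(m)/2r$ is the average overlap of $L_v$ and $S_v+m$ on the lines parallel to $v$ within distance $r$ of $m$. In particular, it is at most $2R$. The chord length of $L_v$ depends continuously on the line, and the half-length of the chord of $S_v+m$ lies between $\|v\|$ and $\|v\|+r$. Hence

$$\lim_{r\to0}\frac{F_v(m)}{2r}=\ell(v),\qquad \ell(v)=\operatorname{length}\big(L_v\cap[m-v,m+v]\big).$$

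Write $v=tu$, where $t>0$ and $u$ is the unit vector at angle $\theta$ to $e$. Let the chord of $D$ through $m$ in direction $u$ run from $m-\beta u$ to $m+\alpha u$. Then

$$\alpha\beta=R^2-a^2,\qquad \alpha+\beta=2\sqrt{R^2-a^2\sin^2\theta}. \tag{4}$$

The point $m+su$ is counted in $\ell(v)$ exactly when $x=t+s\in[0,\alpha]$ and $y=t-s\in[0,\beta]$. Since $dv=t\,dt\,d\theta$ and $t\,ds\,dt=\frac14(x+y)\,dx\,dy$,

$$\int\ell(v)\,dv=\int_0^{2\pi}\!\int_0^\beta\!\int_0^\alpha\frac{x+y}{4}\,dx\,dy\,d\theta=\frac18\int_0^{2\pi}\alpha\beta(\alpha+\beta)\,d\theta. \tag{5}$$

Bounded convergence in Equ.(2), together with Equ.(4) and (5), gives Equ.(1). □

## 5 Conclusions

For uniform samples in a disk, the passing probability is nonincreasing separately for each length and direction of the segment, because two intervals cannot gain overlap by sliding apart. This replaces the trapezoid approximation, the polar integration and the error term of the original proof. It gives strict decrease for all $0<r\le R$, and it extends to isotropic Gaussian samples.

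Our results concern the probability $N_a^\omega$ itself. The comparison of classification risks in [1] uses further assumptions, including monotonicity of the ratio of $N_a^\omega$ to the sample density, and we make no claim about it. A rigorous treatment of that comparison is a natural next step.
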